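\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\F{\mathscr F}
\def\J{\mathcal J}
\def\cC{\mathcal C}
\def\Ind{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\Leb}{Leb}

\title{The algorithmic hardness threshold for random energy models\\ without a hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addario-Berry and Maillard located the level at which the continuous random energy model (CREM) becomes hard to optimize. Their theorem needs the tree built into the model and a regular covariance function, and it concerns algorithms that read values at vertices of the tree. We remove all three restrictions.

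We consider Gaussian landscapes $(X_v)_{v\in\{0,1\}^N}$ whose interactions are finite unions of intervals of coordinates, weighted by an arbitrary probability measure. For each of them we give a variational formula for a threshold $x_*$. A state with $X_v\ge(x_*-\eps)N$ can be found with $O(N)$ queries. Reaching $(x_*+\eps)N$ takes exponentially many queries, even if a query may be any linear functional of the disorder. This determines the threshold of the CREM for every covariance function, and that of its multi-species version on a product of trees. For the NK fitness landscape with adjacent interactions of range $\alpha N$, the threshold is exactly $1-\alpha$ times the maximum.
\end{abstract}

\section{Introduction}

Let $\J$ be the set of nonempty finite unions of closed subintervals of $[0,1]$ of positive length, equipped with the Hausdorff metric. Let $\mu$ be a Borel probability measure on $\J$. We call the elements of $\J$ \emph{interactions} and those of $[N]=\{1,\ldots,N\}$ \emph{sites}. Site $i$ occupies the open interval $I_i=((i-1)/N,i/N)$, and an interaction $J$ involves the sites $J_N=\{i:I_i\cap J\neq\emptyset\}$.

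The \emph{disorder} is a family $g=(g_{S,u}:S\subset[N],\,u\in\{0,1\}^S)$ of independent standard Gaussians. Writing $v_S$ for the restriction of $v\in\{0,1\}^N$ to $S$, we set
\begin{equation}\label{eq:model}
X_v=\sum_{S\subset[N]}\sqrt{a_S}\,g_{S,v_S},\qquad a_S=N\mu(J:J_N=S).
\end{equation}
Thus $\E[X_vX_{v'}]=N\mu(J:v\text{ and }v'\text{ agree on }J_N)$. For $D\subset[N]$ and $u\in\{0,1\}^D$, the \emph{partial energy} of $u$ is $X_u=\sum_{S\subset D}\sqrt{a_S}\,g_{S,u_S}$.

This is a continuous version of the nonhierarchical model of Bolthausen and Kistler \cite{BK06}, which corresponds to finitely supported $\mu$. We keep three examples in mind.
\begin{itemize}
\item[(a)] \emph{The CREM} \cite{BoKu04}. Take $J=[0,t]$, where $t$ has distribution function $A$. The partial energies with $D=[k]$ are the values at the depth-$k$ vertices of the binary tree. We assume $A(0)=0$, since an atom at $0$ merely adds the same Gaussian to every $X_v$.
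\item[(b)] \emph{The NK model} \cite{KW89,CT25}. Take $J=[t,t+\alpha]$ modulo $1$, with $t$ uniform and $\alpha\in(0,1)$. When $\alpha N$ is an integer, \eqref{eq:model} is the Gaussian NK landscape in which each site interacts with its $\alpha N$ cyclic successors.
\item[(c)] \emph{Products of trees.} Cut $[0,1]$ into $r$ intervals $[o_i,o_i+\lambda_i]$. Take $J=\bigcup_{i}[o_i,o_i+\lambda_iq_i]$, where $q\in(0,1]^r$ has distribution function $A$. A state is an $r$-tuple of leaves of binary trees, and up to rounding the covariance is $N$ times $A$ evaluated at the $r$ tree overlaps.
\end{itemize}

Our computational model is as follows. A \emph{linear query} names a vector $w$ and receives the exact value of $\langle w,g\rangle$. An \emph{algorithm} makes a sequence of linear queries and then outputs a state $\hat v\in\{0,1\}^N$. Each query, and the output, is a measurable function of the previous answers and of a random seed independent of $g$. Partial energies, Fourier--Walsh coefficients of $X$, and partial derivatives of its multilinear extension are all linear queries.

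For a finite measure $\nu$ on $[0,1]$, let $\nu'$ be the density of its absolutely continuous part, and put
\[
H(\nu)=\int_0^1\sqrt{\nu'(s)}\,ds.
\]
A \emph{selection} is a measure $\pi$ on $\{(J,s)\in\J\times[0,1]:s\in J\}$ whose first marginal is at most $\mu$. We denote its second marginal by $\nu_\pi$. A \emph{schedule} is a function $f:[0,1]\to[0,1]$ that is strictly monotone on each of the open intervals between finitely many \emph{cut points}, which include $0$ and $1$. A selection $\pi$ \emph{obeys} $f$ if
\begin{equation}\label{eq:obey}
\text{for $\pi$-almost every }(J,s),\qquad f\le f(s)\ \text{ Lebesgue-almost everywhere on }J.
\end{equation}

\begin{theorem}\label{th:main}
Let $\mu$ be any probability measure on $\J$, and set
\[
x_*=x_*(\mu)=\sqrt{2\log2}\,\sup\{H(\nu_\pi):\pi\text{ is a selection obeying some schedule}\}.
\]
\begin{enumerate}
\item If $x<x_*$, there are $C,c>0$ such that, for large $N$, an algorithm that queries at most $CN$ partial energies achieves $\P(X_{\hat v}\ge xN)\ge1-e^{-cN}$.
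\item If $x>x_*$, there is $\gamma>0$ such that, for large $N$, every algorithm making at most $e^{\gamma N}$ linear queries has $\P(X_{\hat v}\ge xN)\le e^{-\gamma N}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:examples}
In the three examples, the threshold is as follows.
\begin{itemize}
\item[(a)] For the CREM with arbitrary $A$, we have $x_*=\sqrt{2\log2}\int_0^1\sqrt{A'(t)}\,dt$, where $A'$ is the almost everywhere derivative.
\item[(b)] For the NK model, $x_*=(1-\alpha)\sqrt{2\log2}$.
\item[(c)] For a product of trees in which $q$ has a continuous density on $[0,1]^r$,
\[
x_*=\sqrt{2\log2}\,\sup_\Phi\sum_{i=1}^r\int_0^1\sqrt{\lambda_i\,\partial_iA(\Phi(u))}\,d\Phi_i(u),
\]
where $\Phi$ ranges over continuous, coordinatewise nondecreasing paths from $(0,\ldots,0)$ to $(1,\ldots,1)$.
\end{itemize}
\end{corollary}

Addario-Berry and Maillard \cite[Theorem 1.1]{AM} obtained the threshold in (a) when $A$ is the integral of a Riemann-integrable function and only values at vertices may be queried. They express hardness by comparing the time of the first success with a geometric variable. Part 2 of Theorem~\ref{th:main} gives this comparison, with parameter $e^{-\gamma N/2}$, at all times up to $e^{\gamma N}$. The geometric law has doubly exponentially small mass beyond that time, and we claim nothing about that range.

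\subsection{Discussion -- reading the formula for $x_*$}

Informally, each site offers one bit of freedom, and a bit spent on interactions of total variance $a$ earns $\sqrt{2a\log2}$. A selection records which site looks after which interaction. If all selections are allowed, one obtains the ground state. Indeed, Proposition~\ref{prop:ground} shows that, in probability,
\begin{equation}\label{eq:xs}
\frac1N\max_vX_v\longrightarrow x_s:=\sqrt{2\log2}\,\sup\{H(\nu_\pi):\pi\text{ is a selection}\}.
\end{equation}
Now think of $f(s)$ as the time at which the bit at $s$ is fixed. Condition \eqref{eq:obey} says that an interaction can only be looked after by the \emph{last} of its sites to be fixed. By Theorem~\ref{th:main}, this one constraint accounts for the whole gap between $x_*$ and $x_s$.

If $s$ is not a cut point, then $f>f(s)$ immediately to one side of $s$. So under \eqref{eq:obey},
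\begin{equation}\label{eq:endpoint}
\text{$s$ is either a cut point or an endpoint of a component of $J$.}
\end{equation}
In particular, $x_*=0$ for finitely supported $\mu$. The first two examples are almost as quick.

\begin{proof}[Proof of Corollary~\ref{cor:examples}(a) and (b)]
(a) By \eqref{eq:endpoint}, a selection obeying a schedule satisfies $\nu_\pi\le dA$ off a finite set, so $\nu_\pi'\le A'$. Equality holds for $f(s)=s$ and the selection of right endpoints.

(b) Take $f(s)=s$ and select $t+\alpha$ whenever $t\le1-\alpha$. Then $\nu_\pi'=\Ind_{[\alpha,1]}$ and $H(\nu_\pi)=1-\alpha$.

Conversely, let $\pi$ obey a schedule $f$. The level sets of $f$ are finite, so $\ell(u)=\Leb(f\le u)$ is continuous and $\ell\circ f$ preserves Lebesgue measure. Selected points satisfy $\ell(f(s))\ge\alpha$, so $\nu_\pi$ is carried by a set of measure $1-\alpha$. Next, $f$ approaches its essential supremum at some cut point. The arcs that have this point in their interior on the circle have mass $\alpha$, and by \eqref{eq:obey} they can only select cut points. Hence $\int\nu_\pi'\le1-\alpha$. The Cauchy--Schwarz inequality now gives $H(\nu_\pi)\le1-\alpha$.
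\end{proof}

In the NK model, selecting a uniform point of $J$ makes $\nu_\pi$ Lebesgue measure. So $x_s=\sqrt{2\log2}$, as first proved by Chen and Tang \cite{CT25}, and $x_*=(1-\alpha)x_s$.

Part (c) is proved in Appendix~\ref{sec:app}. It shows that the choice of schedule matters. Take two trees of equal depth and $A(q)=q_1q_2$. Descending one tree and then the other gives the value $1/\sqrt2$ in the supremum. Descending both at the same speed gives $2\sqrt2/3$. This is optimal: by Green's theorem, any other path loses a constant times the integral of $|q_1^{-1/2}-q_2^{-1/2}|$ over the region between it and the diagonal.

\subsection{Discussion -- hierarchies, queries, and earlier work}

The closest work is \cite{AM}. Its authors ask for which models a tree structure, once discovered, can be used to describe the algorithmic threshold. Theorem~\ref{th:main} answers this for the class \eqref{eq:model}. Each schedule arranges the states in a tree, and no subexponential algorithm improves, to first order, on greedy search in a well-chosen one of these trees.

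The later work on the CREM that we know of keeps both the tree and vertex queries. Legrand and Maillard \cite{LM24} find the second-order performance of beam search near $x_*$ for smooth $A$. Ho and Maillard \cite{HM22} and Ho \cite{Ho23} study sampling from the Gibbs measure. For homogeneous trees, the cost of finding nearly optimal paths had been studied earlier by Pemantle \cite{Pem09}.

On the static side, Bolthausen and Kistler \cite{BK06} show that the free energy of their model is the \emph{minimum} over its hierarchical coarse-grainings. The algorithmic threshold is instead a \emph{supremum} over hierarchies. Their first-moment constraints are the static form of our condition \eqref{eq:steep}, and \eqref{eq:xs} should be seen as a continuous, zero-temperature form of their theorem. For the NK model, Chen and Tang \cite{CT25} compute the free energy and prove overlap gap properties. We know of no earlier determination of its algorithmic threshold.

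For spherical spin glasses, Subag \cite{Sub21} gave an algorithm with a value analogous to (a), and Huang and Sellke \cite{HS21} proved matching bounds for Lipschitz algorithms. Their threshold for multi-species models \cite{HS23} is, like (c), a supremum over monotone paths. Algorithms in that area use gradients and Hessians at interior points, which is our reason for allowing all linear queries. We assume no stability of the algorithm. Some assumption on the interactions is needed, however: a model of the form \eqref{eq:model} with only pair interactions is revealed completely by $O(N^2)$ queries.

Our algorithm is the block-greedy search of \cite{AM}, run along a schedule, and we follow them in analysing it by Gaussian comparison. We also borrow their plan of showing that a high state must contain an unlikely, ``steep'' piece. Their proof that steep pieces are hard to find rests on the branching property, which is not available here. An algorithm may choose the order of the sites adaptively and may splice together parts of different queries. Moreover, a single linear query can involve every coordinate of $g$. We therefore recover an order from the algorithm's own run, using the weight that its queries place on each partial configuration. This weight resembles the query magnitude in the quantum lower bound of \cite{BBBV}. We then take a union bound over descriptions of the output in terms of that run, in the spirit of the clique-finding bound of \cite{FGNRT}.

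\medskip
\noindent{\bf Overview.}
Sections~\ref{sec:alg} and~\ref{sec:hard} prove the two parts of Theorem~\ref{th:main}. Section~\ref{sec:leaves} shows that polynomially many evaluations of $X$ at full states are enough below $x_*$. Section~\ref{sec:open} lists open questions. Appendix~\ref{sec:app} proves \eqref{eq:xs} and Corollary~\ref{cor:examples}(c).

\medskip
\noindent{\bf Notation and tools.}
Let $\J_\eta$ be the set of $J\in\J$ all of whose components have length at least $\eta$. It is compact, and $\J_\eta\uparrow\J$ as $\eta\downarrow0$. We use three standard facts about finite centred Gaussian families \cite{AT07}. First, if $\E(Y_i-Y_j)^2\ge\E(Y'_i-Y'_j)^2$ for all $i,j$, then $\E\max Y\ge\E\max Y'$ (Sudakov--Fernique). Second, if there are $m$ variables, of variance at most $\sigma^2$, then $\E\max Y\le\sigma\sqrt{2\log m}$. Third, under the same variance bound, each tail of $\max Y-\E\max Y$ at $t$ is at most $e^{-t^2/2\sigma^2}$ (Gaussian concentration).

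\section{A linear-time algorithm for $x<x_*$}\label{sec:alg}

Fix $x'\in(x,x_*)$. Choose a schedule $f$ and a selection $\pi$ obeying it such that $\nu=\nu_\pi$ satisfies $\sqrt{2\log2}\,H(\nu)>x'$. Removing mass $\eps$ from $\nu$ lowers $H$ by at most $\sqrt\eps$, so we may assume that $\pi$ only charges interactions in $\J_\eta$, for some $\eta>0$. Let $U_1,\ldots,U_p$ be the open intervals between the cut points.

Fix a large integer $M$ and put $L=\lceil N/M\rceil$. As $t\mapsto\Leb(f\le t)$ is continuous, we can choose $t_0<\cdots<t_L$ with $\Leb(f\le t_l)=\min(lM/N,1)$. Define
\[
E_{l,j}=U_j\cap\{t_{l-1}<f\le t_l\},\qquad D_l=\{i\in[N]:\Leb(I_i\cap\{f\le t_l\})>0\}.
\]
Then $\emptyset=D_0\subset\cdots\subset D_L=[N]$. The sets $E_{l,1},\ldots,E_{l,p}$ are intervals of total length at most $M/N$, so $|D_l\setminus D_{l-1}|\le M+2p$. The algorithm is as follows.
\begin{itemize}
\item Let $u_0$ be the empty configuration.
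\item For $1\le l\le L$, query the partial energies of all extensions of $u_{l-1}$ to $D_l$, and let $u_l$ be one with the largest value.
\item Output $\hat v=u_L$.
\end{itemize}
It makes at most $2^{M+2p}L=O(N)$ queries.

For $u\in\{0,1\}^{D_{l-1}}$, consider the process $X_{uy}-X_u$, indexed by $y\in\{0,1\}^{D_l\setminus D_{l-1}}$. It only involves variables $g_{S,\cdot}$ with $S\subset D_l$ and $S\not\subset D_{l-1}$, and its law does not depend on $u$. Let $Y_1,\ldots,Y_L$ be independent processes with these laws.

\begin{lemma}\label{lem:mean}
If $M$ is large enough, then $\sum_{l=1}^L\E\max_yY_l(y)\ge x'N$ for all large $N$.
\end{lemma}

\begin{proof}[Proof of the first part of Theorem~\ref{th:main}]
The configuration $u_{l-1}$ depends only on variables $g_{S,\cdot}$ with $S\subset D_{l-1}$. Hence $X_{\hat v}$ has the law of $\sum_l\max_yY_l(y)$. This is the maximum of the centred Gaussian process $\sum_lY_l(y_l)$, which has variance $N$. Lemma~\ref{lem:mean} and Gaussian concentration give $\P(X_{\hat v}<xN)\le e^{-(x'-x)^2N/2}$.
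\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $W_{l,j}$ be the list of sites $i$ with $I_i\subset E_{l,j}$, ordered in the direction in which $f$ increases. The lists are disjoint, $W_{l,j}\subset D_l\setminus D_{l-1}$, and at most $2pL$ sites are in no list. Put $b_i=N\int_{I_i}\sqrt{\nu'}$. Then
\begin{equation}\label{eq:b}
b_i^2\le N\nu(I_i),\qquad\sum_ib_i^2\le N,\qquad\sum_ib_i=NH(\nu).
\end{equation}

Assume $M/N\le\eta$. Let $(J,s)$ be a pair as in \eqref{eq:obey}, with $s\in I_i$ for some $i\in W_{l,j}$. Since $f(s)\le t_l$, we have $J_N\subset D_l$. Also, $J$ cannot extend from $s$ in the direction in which $f$ increases, so it extends by at least $\eta$ in the other direction. Hence $J_N$ contains $i$ and all earlier sites of $W_{l,j}$.

Given $y,y'$, let $Q$ be the set of sites in the lists $W_{l,1},\ldots,W_{l,p}$ that come, in their own list, at or after a site where $y$ and $y'$ differ. By the previous paragraph,
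\begin{align*}
\E(Y_l(y)-Y_l(y'))^2&=2N\mu(J:J_N\subset D_l,\text{ and $y,y'$ differ somewhere on }J_N)\\
&\ge2N\sum_{i\in Q}\nu(I_i)\ge2\sum_{i\in Q}b_i^2.
\end{align*}
The right side is the squared increment of a sum of independent binary branching random walks, one for each list, with standard deviation $b_i$ at the step indexed by $i$. Let $G(W)$ be the expected maximum of the walk for the list $W$. Sudakov--Fernique gives
\[
\sum_l\E\max_yY_l(y)\ge\sum_WG(W),
\]
where the last sum is over the at most $pL$ nonempty lists.

Let $G_m$ be the expected maximum at depth $m$ of the binary branching random walk with standard Gaussian steps. By the Hammersley--Kingman--Biggins theorem \cite{Big76} and Gaussian concentration, $G_m/m\to\sqrt{2\log2}$. So for $\eps\in(0,1)$ there is $C_\eps>0$ with $G_m\ge(\sqrt{2\log2}-\eps)m-C_\eps$ for all $m$. Let $\bar b_W$ be the mean of $b_i$ over $W$. Drive the walks with standard deviations $(b_i)$ and $(\bar b_W)$ by the same Gaussians. Bounding the expected maximum of their difference gives
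\begin{equation}\label{eq:GW}
G(W)\ge\bar b_WG_{|W|}-\Big(2\log2\cdot|W|\sum_{i\in W}(b_i-\bar b_W)^2\Big)^{1/2}.
\end{equation}

View $\big(N^{-1}\sum_W\sum_{i\in W}(b_i-\bar b_W)^2\big)^{1/2}$ as a seminorm of the function $\sqrt{\nu'}$. It is bounded by the $L^2$ norm. On continuous functions it tends to $0$ as $N\to\infty$, since each list spans a length at most $M/N$. By density, it tends to $0$ on every function in $L^2$. By Cauchy--Schwarz, the last terms in \eqref{eq:GW} therefore sum to $o(N)$.

Finally, \eqref{eq:b} and Cauchy--Schwarz give $\sum_W|W|\bar b_W\ge NH(\nu)-\sqrt{2pLN}$ and $\sum_W\bar b_W\le\sqrt{pLN}$. Altogether,
\[
\liminf_{N\to\infty}\frac1N\sum_l\E\max_yY_l(y)\ge(\sqrt{2\log2}-\eps)\big(H(\nu)-\sqrt{2p/M}\big)-C_\eps\sqrt{p/M}.
\]
This exceeds $x'$ if we take $\eps$ small and then $M$ large.
\end{proof}

\section{Exponential hardness against linear queries for $x>x_*$}\label{sec:hard}

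We start with a deterministic statement. Fix $\delta\in(0,1)$, $\eta>0$ and an integer $K\ge2/\eta$, and let $N\ge K$. For $k\in[K]$, \emph{block} $k$ is the interval $B_k=[(k-1)/K,k/K]$. Its set of sites is $\Lambda_k=\{i:(k-1)/K<i/N\le k/K\}$, and its \emph{words} are the elements of $\{0,1\}^{\Lambda_k}$.

The \emph{core} of $J\in\J_\eta$ is $c(J)=\{k:B_k\subset J\}$. Put $\mu_c=\mu(J\in\J_\eta:c(J)=c)$. From now on, $c$ ranges over the at most $2^K$ cores with $\mu_c>0$. Let $c^+$ be the set of $k\in[K]$ within distance $2$ of $c$. Every component of $J\in\J_\eta$ contains a block. For $i\in\Lambda_k$, the interval $I_i$ meets $B_k$ and lies in $B_{k-1}\cup B_k$. Therefore
\begin{equation}\label{eq:sandwich}
\bigcup_{k\in c}\Lambda_k\subset J_N\subset\bigcup_{k\in c^+}\Lambda_k\qquad\text{if }c(J)=c.
\end{equation}

A \emph{ranking} is a permutation $\rho$ of $[K]$. For a core $c$ and a family $\cC$ of cores, let
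\[
\Gamma_\rho(c)=\{k\in c^+:\rho(k)>\rho(k')\text{ for all }k'\in c\},\qquad\Gamma_\rho(\cC)=\bigcup_{c\in\cC}\Gamma_\rho(c).
\]
If blocks are fixed in the order $\rho$, then $\Gamma_\rho(c)$ consists of the blocks near $c$ that are still free when $c$ is completed. Call a real vector $(z_c)$ \emph{$(\delta,\rho)$-steep} if, for some family $\cC$,
\begin{equation}\label{eq:steep}
\sum_{c\in\cC}\frac{z_c^2}{2\mu_c}>\frac{\log2}K\,|\Gamma_\rho(\cC)|+\delta.
\end{equation}

\begin{lemma}\label{lem:det}
For all $\delta$ and $\eta$ there is $K\ge2/\eta$ such that every vector with $\sum_cz_c>x_*+\delta+\sqrt{2\delta}$ is $(\delta,\rho)$-steep for every ranking $\rho$.
\end{lemma}

The proof is in Section~\ref{sec:proofs}. We will apply the lemma with $Nz_c$ close to the contribution to $X_{\hat v}$ of the interactions with core $c$.

Consider an algorithm making $n$ queries. By conditioning on its seed, we may assume it is deterministic. We prepare the analysis in three steps.

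\medskip
\noindent\emph{Splitting the landscape.}
Write $a_S=a_{\dagger,S}+\sum_ca_{c,S}$, where $a_{c,S}$ is the contribution of the $J\in\J_\eta$ with core $c$, and $a_{\dagger,S}$ is that of the $J\notin\J_\eta$. We may realize the disorder as
\[
\sqrt{a_S}\,g_{S,u}=\sqrt{a_{\dagger,S}}\,\tilde g_{\dagger,S,u}+\sum_c\sqrt{a_{c,S}}\,\tilde g_{c,S,u},
\]
with independent standard Gaussians on the right. Let $\tilde g\in\R^d$ collect those with a nonzero coefficient, the $g_{S,u}$ with $a_S=0$, and enough further independent Gaussians to make $d>n$. Every query is a linear functional of $\tilde g$, and
\begin{equation}\label{eq:split}
X_v=X_v^\dagger+\sum_c\langle h_{c,v},\tilde g\rangle.
\end{equation}
Here $X^\dagger_v$ has variance $N\mu(\J\setminus\J_\eta)$. The vector $h_{c,v}$ has entry $\sqrt{a_{c,S}}$ at each coordinate $(c,S,v_S)$ and is zero elsewhere. So $\|h_{c,v}\|^2=N\mu_c$, and vectors with different cores are orthogonal. By \eqref{eq:sandwich}, $h_{c,v}$ depends only on the words of $v$ in the blocks of $c^+$.

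For a word $y$ of block $k$, let $P_{k,y}$ be the projection onto the coordinates $(c,S,u)$ with $k\in c$ and $u_{\Lambda_k}=y$. This makes sense by \eqref{eq:sandwich}. For fixed $k$, these projections have orthogonal ranges. If $k\in c$ and $y=v_{\Lambda_k}$, then $P_{k,y}h_{c,v}=h_{c,v}$.

\medskip
\noindent\emph{Normalizing the queries.}
By Gram--Schmidt, we may assume that the query vectors $w_1,\ldots,w_n$ are orthonormal; a redundant query is replaced by any new direction. After the last query, complete them measurably to an orthonormal basis $w_1,\ldots,w_d$. Let $\xi_t=\langle w_t,\tilde g\rangle$ and $\F_t=\sigma(\xi_1,\ldots,\xi_t)$. Then $w_t$ is $\F_{t-1}$-measurable and $\hat v$ is $\F_n$-measurable. By induction and rotation invariance, $\xi_1,\ldots,\xi_d$ are independent standard Gaussians.

\medskip
\noindent\emph{Exposing words.}
A word $y$ of block $k$ is \emph{exposed} at the first time $t\le n$, if any, at which
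\[
\sum_{t'\le t}\|P_{k,y}w_{t'}\|^2>1/n.
\]
If $\hat v_{\Lambda_k}$ is not exposed by time $n$, we declare it exposed at time $n+1$. Since $\sum_y\sum_{t\le n}\|P_{k,y}w_t\|^2\le n$, each block has at most $n^2$ exposed words in all. We number them in order of exposure, breaking ties lexicographically. The numbered list of words exposed by time $t$ is $\F_{t-1}$-measurable.

\medskip
Fix a ranking $\rho$ and a family $\cC$. A \emph{code} for $(\rho,\cC)$ is a deterministic choice of an index $j_k\in[n^2]$ for each $k\in[K]$, and of a word $y_k$ for each $k\in\Gamma_\rho(\cC)$. Given a code, let $T_k$ be the exposure time of the $j_k$-th exposed word of block $k$, with $T_k=\infty$ if there is no such word. For $c\in\cC$, let $T_c=\max_{k\in c}T_k$.

If $T_k\le T_c<\infty$ for all $k\in c^+\setminus\Gamma_\rho(c)$, set $h_c=h_{c,v}$, where $v$ is any state that carries
\begin{itemize}
\item the $j_k$-th exposed word on each block $k\in c^+\setminus\Gamma_\rho(c)$, and in particular on each block of $c$;
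\item the word $y_k$ on each block $k\in\Gamma_\rho(c)$.
\end{itemize}
Otherwise set $h_c=0$. With this definition, $h_c\Ind_{T_c\le t}$ is $\F_{t-1}$-measurable. Finally, put
\[
Z_c=\sum_{t=1}^d\xi_t\langle w_t,h_c\rangle\Ind_{T_c\le t}.
\]
The next lemma takes the place of the branching property.

\begin{lemma}\label{lem:subgauss}
For every code and every $c\in\cC$,
\begin{equation}\label{eq:light}
\sum_{t<T_c}\langle w_t,h_c\rangle^2\le N\mu_c/n.
\end{equation}
Moreover, with $\kappa=(1+\sqrt{2^K/n})^2$, for all $\theta\in\R^{\cC}$,
\[
\E\exp\Big(\sum_{c\in\cC}\theta_cZ_c\Big)\le\exp\Big(\frac{\kappa N}2\sum_{c\in\cC}\mu_c\theta_c^2\Big).
\]
\end{lemma}

\begin{proof}
For \eqref{eq:light} we may assume $h_c\ne0$. Choose $k\in c$ with $T_k=T_c$, and let $y$ be the $j_k$-th exposed word of block $k$. Then $h_c=P_{k,y}h_c$, so $\langle w_t,h_c\rangle^2\le N\mu_c\|P_{k,y}w_t\|^2$. Now sum over $t<T_c$ and use that $y$ is not exposed before $T_c$.

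Next, $\sum_c\theta_cZ_c=\sum_t\beta_t\xi_t$, where
\[
\beta_t=\sum_c\theta_c\langle w_t,h_c\rangle\Ind_{T_c\le t}=\Big\langle w_t,\sum_c\theta_ch_c\Big\rangle-\sum_c\theta_c\langle w_t,h_c\rangle\Ind_{t<T_c}.
\]
The first expression shows that $\beta_t$ is $\F_{t-1}$-measurable, so $\E\exp(\sum_t\beta_t\xi_t-\frac12\sum_t\beta_t^2)=1$. To the second, apply Parseval's identity, the orthogonality of the $h_c$, and \eqref{eq:light}. This gives the deterministic bound
\[
\Big(\sum_t\beta_t^2\Big)^{1/2}\le\Big(N\sum_c\mu_c\theta_c^2\Big)^{1/2}+\sum_c|\theta_c|\sqrt{N\mu_c/n}\le\Big(\kappa N\sum_c\mu_c\theta_c^2\Big)^{1/2}.
\]
The two facts together prove the lemma.
\end{proof}

Codes are few enough for a union bound, which we carry out in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:union}
Let $\gamma=\delta/(10K)$ and $n=\lfloor e^{\gamma N}\rfloor$, and let $N\ge N_0(\delta,K)$. With probability at least $1-e^{-\delta N/4}$, there is no choice of $\rho$, $\cC$ and a code for which the numbers $z_c=Z_c/N$, $c\in\cC$, satisfy \eqref{eq:steep}.
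\end{lemma}

\begin{proof}[Proof of the second part of Theorem~\ref{th:main}]
Choose $\delta\in(0,1)$ with $x_*+4\delta+\sqrt{2\delta}<x$, and then $\eta$ with $\mu(\J\setminus\J_\eta)\le\delta^2$. Take $K$ from Lemma~\ref{lem:det}, and $\gamma$ and $n$ from Lemma~\ref{lem:union}. We may assume that the algorithm makes exactly $n$ queries.

Let $\hat T_k\le n+1$ be the exposure time of $\hat v_{\Lambda_k}$. Let $\hat\rho$ rank the blocks by increasing $\hat T_k$, with ties broken by index. Put
\[
\hat T_c=\max_{k\in c}\hat T_k,\qquad\hat Z_c=\sum_{t\ge\hat T_c}\xi_t\langle w_t,h_{c,\hat v}\rangle.
\]
For a given realization and any family $\cC$, consider the code for $(\hat\rho,\cC)$ in which $j_k$ is the number of the exposed word $\hat v_{\Lambda_k}$, and $y_k=\hat v_{\Lambda_k}$. If $k\in c^+\setminus\Gamma_{\hat\rho}(c)$, then $k$ is ranked no later than some block of $c$, so $\hat T_k\le\hat T_c$. This code therefore has $h_c=h_{c,\hat v}$ and $Z_c=\hat Z_c$ for all $c\in\cC$. Consequently, on the event of Lemma~\ref{lem:union}, the vector $(\hat Z_c/N)$ is not $(\delta,\hat\rho)$-steep. By Lemma~\ref{lem:det},
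\[
\sum_c\hat Z_c\le(x_*+\delta+\sqrt{2\delta})N.
\]

Two terms of \eqref{eq:split} remain. With probability at least $1-e^{-n/2}$ we have $\sum_{t\le n}\xi_t^2\le4n$. In that case \eqref{eq:light} gives, for every $c$,
\[
|\langle h_{c,\hat v},\tilde g\rangle-\hat Z_c|=\Big|\sum_{t<\hat T_c}\xi_t\langle w_t,h_{c,\hat v}\rangle\Big|\le2\sqrt N.
\]
Also, $\max_vX_v^\dagger\le2\delta N$ with probability at least $1-2^Ne^{-2N}$. When all three events occur and $N$ is large,
\[
X_{\hat v}\le(x_*+3\delta+\sqrt{2\delta})N+2^{K+1}\sqrt N<xN.
\]
For large $N$, the three failure probabilities sum to at most $e^{-\gamma N}$, uniformly over algorithms.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:det} and~\ref{lem:union}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Fix an integer $R\ge2/\eta$, and let $K$ run over the multiples of $R$ with $K\ge4/\eta$. Suppose that for each such $K$ there are a ranking $\rho$ and a vector $(z_c)$ that is not $(\delta,\rho)$-steep, although $\sum_cz_c>x_*+\delta+\sqrt{2\delta}$. We will construct a selection that contradicts the definition of $x_*$.

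\medskip
\noindent\emph{Step 1: an approximate selection.}
Give each core a supply $e_c=z_c^2/(2\mu_c)$. Give each block the capacity $(\log2)/K$, and add a sink $0$ of capacity $\delta$. Allow $c$ to send to $\Gamma_\rho(c)\cup\{0\}$. The supply--demand theorem \cite{Gale} says that all supplies can be routed provided that no family of sources has more supply than its neighbours have capacity. This holds because \eqref{eq:steep} fails for every $\cC$.

Let $e_{c,k}$ be the amount sent from $c$ to $k$. Put $m_{c,k}=\mu_ce_{c,k}/e_c$, or $0$ if $e_c=0$, and let $\nu_k=\sum_cm_{c,k}$. Then $|z_c|=\sum_{k=0}^K\sqrt{2m_{c,k}e_{c,k}}$. Cauchy--Schwarz in $c$ gives
\begin{equation}\label{eq:flow}
\sum_cz_c\le\sqrt{2\delta}+\sqrt{2\log2}\sum_{k=1}^K\sqrt{\nu_k/K}.
\end{equation}
Define a measure on $\J_\eta\times[0,1]$ by
\[
\pi^K(dJ,ds)=\sum_c\sum_{k\in\Gamma_\rho(c)}\frac{m_{c,k}}{\mu_c}\Ind_{c(J)=c}\,\mu(dJ)\,K\Ind_{B_k}(s)\,ds.
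\]
Its first marginal is at most $\mu$. Its second marginal $\nu^K$ has $H(\nu^K)=\sum_{k\ge1}\sqrt{\nu_k/K}$. So \eqref{eq:flow} yields
\begin{equation}\label{eq:toolarge}
\sqrt{2\log2}\,H(\nu^K)>x_*+\delta.
\end{equation}

\medskip
\noindent\emph{Step 2: making the ranking piecewise monotone.}
Divide $[K]$ into $R$ segments of $K/R$ consecutive blocks. Cut each segment just to the right of its block $k^*$ of highest rank. This gives two \emph{arms}, the second possibly empty. Orient each arm from its end of the segment towards the cut.

Let $\bar\rho(k)$ be the maximum of $\rho$ along the arm of $k$, from its start up to and including $k$. Equal values of $\bar\rho$ can only occur within one arm. Let $\rho'$ rank the blocks by $\bar\rho$, breaking ties by position along the arm. Then $\rho'$ increases strictly along each arm. We claim that
\begin{equation}\label{eq:rerank}
\rho'(k')<\rho'(k)\qquad\text{for all }k'\in c\text{ and }k\in\Gamma_\rho(c).
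\end{equation}
The block $k'$ lies in a run of at least $\eta K-2\ge K/R$ consecutive blocks of $c$. So $c$ contains all blocks from $k'$ to one end of its segment. If that end is the start of the arm of $k'$, then $\bar\rho(k')\le\max_c\rho$. If it is the other end, then $k^*\in c$, and $\bar\rho(k')\le\rho(k^*)\le\max_c\rho$. On the other hand, $\bar\rho(k)\ge\rho(k)>\max_c\rho$. This proves \eqref{eq:rerank}.

Let $f^K=\rho'(k)/K$ on $((k-1)/K,k/K]$, with $f^K(0)=0$. On each arm, $f^K$ is monotone and satisfies $|f^K(s)-f^K(s')|\ge|s-s'|-1/K$.

\medskip
\noindent\emph{Step 3: passing to the limit.}
By Helly's theorem and compactness, we can pass to a subsequence along which the endpoints of the arms converge, $f^K\to f$ pointwise, and $\pi^K\to\pi$ weakly. Inside each limiting arm, $f$ is monotone and $|f(s)-f(s')|\ge|s-s'|$. So $f$ is a schedule. The first marginal of $\pi$ is at most $\mu$.

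Let $(J,s)$ lie in the support of $\pi$. It is a limit of pairs $(J^K,s^K)$ with $s^K$ interior to a block of $\Gamma_\rho(c(J^K))$. Since $s^K$ is within $2/K$ of $J^K$, we have $s\in J$. Thus $\pi$ is a selection.

Suppose in addition that $s$ is not a cut point and that $f$ is continuous at $s$. Then $f^K(s^K)\to f(s)$, by monotonicity near $s$. Along a further subsequence, the number of components of $J^K$ is constant and their endpoints converge. Hence all but finitely many $u\in J$ eventually lie in a block of $c(J^K)$. For such $u$, \eqref{eq:rerank} gives $f^K(u)<f^K(s^K)$, and so $f(u)\le f(s)$. After we remove from $\pi$ the countably many exceptional values of $s$, it obeys $f$. This removal does not change $H(\nu_\pi)$.

It remains to show that $H$ is upper semicontinuous under weak convergence. Then \eqref{eq:toolarge} gives $\sqrt{2\log2}\,H(\nu_\pi)\ge x_*+\delta$, which is the desired contradiction. Upper semicontinuity follows from the classical formula
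\[
H(\nu)=\inf\Big\{\frac12\int\psi\,d\nu+\frac12\int_0^1\frac{ds}{\psi(s)}:\psi>0\text{ continuous}\Big\}.
\]
Here ``$\le$'' is the AM--GM inequality. For ``$\ge$'', take $\psi=(\nu')^{-1/2}$ truncated to $[\eps,1/\eps]$, and set $\psi=\eps$ on a Lebesgue-null set carrying the singular part of $\nu$. This gives a value at most $H(\nu)+\eps(1+\nu([0,1]))$. Then approximate $\psi$ in $L^1(\nu+\Leb)$ by continuous functions with values in $[\eps,1/\eps]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Fix $\rho$, $\cC$ and a code. Let $\lambda=1-\delta/4$ and $b=|\Gamma_\rho(\cC)|(\log2)/K\le\log2$. For large $N$ we have $\kappa\lambda\le1-\delta/8$. Apply Lemma~\ref{lem:subgauss} with $\theta_c=\zeta_c\sqrt{\lambda/(N\mu_c)}$, and average over independent standard Gaussians $\zeta_c$. This gives
\[
\E\exp\Big(\lambda\sum_{c\in\cC}\frac{Z_c^2}{2N\mu_c}\Big)\le(1-\kappa\lambda)^{-|\cC|/2}\le C(\delta,K).
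\]
By Markov's inequality, \eqref{eq:steep} holds for this code with probability at most $C(\delta,K)e^{-\lambda(b+\delta)N}$.

Since $|\Lambda_k|\le N/K+1$, there are at most $n^{2K}2^Ke^{bN}$ codes for $(\rho,\cC)$. The number of pairs $(\rho,\cC)$ is bounded in terms of $K$. Moreover, $b-\lambda(b+\delta)\le-\delta/2$ and $n^{2K}\le e^{\delta N/5}$. The total probability is therefore at most $C'(\delta,K)e^{-3\delta N/10}$, which is below $e^{-\delta N/4}$ for large $N$.
\end{proof}

\section{Querying full states only}\label{sec:leaves}

In a fitness landscape one may only be able to evaluate $X_v$ for $v\in\{0,1\}^N$. The hardness result covers this model. The algorithm also survives, at a polynomial cost that we have not optimized. As in \cite[Section 4]{AM}, we average over completions.

\begin{proposition}
If $x<x_*$, there is an algorithm that makes $O(N^8)$ evaluations of $X$ at full states and achieves $\P(X_{\hat v}\ge xN)\to1$.
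\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sec:alg}. For $u\in\{0,1\}^D$, let $\bar X_u$ be the average of $X_v$ over all states $v$ extending $u$. The covariance of $X_v$ and $X_{v'}$ depends only on $v+v'$ modulo $2$. Hence the Fourier--Walsh coefficients $\widehat X_T$, $T\subset[N]$, are independent centred Gaussians of total variance $N$, and
\[
\bar X_u=\sum_{T\subset D}\widehat X_T(-1)^{\sum_{i\in T}u_i}.
\]
For $u\in\{0,1\}^{D_{l-1}}$, the process $\bar Y_l(y)=\bar X_{uy}-\bar X_u$ is thus independent of $(\widehat X_T)_{T\subset D_{l-1}}$, and its law does not depend on $u$.

Furthermore, $\bar X_{uy}-X_{uy}$ only involves variables $g_{S,\cdot}$ with $S\not\subset D_l$, so it is independent of the partial energies on $D_l$. The squared increments of $\bar Y_l$ therefore dominate those of $Y_l$, and $\E\max\bar Y_l\ge\E\max Y_l$.

Consider an ideal algorithm that picks $y$ at step $l$ with probability proportional to $\exp(\sqrt N\,\bar X_{u_{l-1}y})$. With probability $1-o(1)$, each of its choices is within $N^{-1/4}$ of the best available one. The argument of Section~\ref{sec:alg} then shows that its output has $X_{\hat v}\ge xN$ with probability $1-o(1)$.

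The actual algorithm replaces each $\bar X_{u_{l-1}y}$ by an average over $N^7$ independent uniform completions. With probability $1-o(1)$ we have $\max_v|X_v|\le2N$. Given such a landscape, Hoeffding's inequality shows that each estimate has error at most $N^{-2}$, except with probability $2e^{-N/8}$. Errors of this size change the law of a step by $O(N^{-3/2})$ in total variation. So the two algorithms can be coupled to agree at all $L\le N$ steps with probability $1-o(1)$.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Our constant $\gamma$ comes from a compactness argument and is not explicit. What is the exponential rate of the number of queries needed in the NK model for $x_*<x<x_s$?
\item Under the hypotheses of \cite{AM}, the CREM has $x_*=x_s$ exactly when $A$ is concave. Is there an equally simple criterion for a product of trees?
\item Does Theorem~\ref{th:main} have an analogue in which the sites fill a square or a cube and the interactions are unions of balls? Both the lists of Section~\ref{sec:alg} and the arms of Section~\ref{sec:proofs} use the order of the line.
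\end{enumerate}

\appendix

\section{The ground state and the formula for products of trees}\label{sec:app}

\begin{proposition}\label{prop:ground}
For every $\mu$, the convergence \eqref{eq:xs} holds in probability.
\end{proposition}

\begin{proof}
For the upper bound, use the decomposition \eqref{eq:split}, and replace $\Gamma_\rho(c)$ by $c^+$ throughout. For a family $\cC$, the independent Gaussians $\langle h_{c,v},\tilde g\rangle$, $c\in\cC$, depend only on the words of $v$ in $\bigcup_{c\in\cC}c^+$. Repeat the proof of Lemma~\ref{lem:union} with these words in place of codes. It shows that, with probability $1-o(1)$, no vector $(\langle h_{c,v},\tilde g\rangle/N)_c$ is steep in the modified sense.

Steps 1 and 3 of the proof of Lemma~\ref{lem:det}, with all mention of $f$ omitted, still produce a selection. So for suitable $K$, every vector that is not steep has sum at most $x_s+\delta+\sqrt{2\delta}$. Bounding $X^\dagger$ as before and letting $\delta\to0$ proves the upper bound.

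For the lower bound, let $\pi$ be a selection. As in Section~\ref{sec:alg}, we may assume that it only charges $\J_\eta$. Let $K\ge4/\eta$. Move the selected point $s$ to $s-1/K$ if $[s-\eta/2,s]\subset J$, and to $s+1/K$ otherwise. Any block containing the new point lies in $J$. Let $\nu^K$ be the new second marginal, and let $\nu_k$ be its mass in block $k$, each grid point being counted in one block only.

The measure $\nu^K$ is a sum of translates of two fixed measures that add up to $\nu_\pi$. Translation is continuous in $L^1$, so $H(\nu^K)\to H(\nu_\pi)$. By Jensen's inequality, $\sum_k\sqrt{\nu_k/K}\ge H(\nu^K)$. By \eqref{eq:sandwich},
\[
\E(X_v-X_{v'})^2\ge2N\sum_k\nu_k\Ind_{v_{\Lambda_k}\ne v'_{\Lambda_k}}.
\]
Sudakov--Fernique compares $X$ with a sum of $K$ independent fields, the $k$-th consisting of $2^{|\Lambda_k|}$ independent Gaussians of variance $N\nu_k$. Hence
\[
\liminf_{N\to\infty}\frac1N\E\max_vX_v\ge\sqrt{2\log2}\sum_k\sqrt{\nu_k/K}.
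\]
Let $K\to\infty$, take the supremum over $\pi$, and apply Gaussian concentration.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}(c)]
Parametrize the $i$-th interval by $s=o_i+\lambda_it$. If $\nu_\pi$ has density $\varphi_i(t)$ with respect to $dt$ there, this interval contributes $\int_0^1\sqrt{\lambda_i\varphi_i(t)}\,dt$ to $H(\nu_\pi)$. For a path $\Phi$, let $f_i(t)=\min\{u:\Phi_i(u)=t\}$. A change of variables gives
\begin{equation}\label{eq:change}
\int_0^1\sqrt{\lambda_i\partial_iA(\Phi(u))}\,d\Phi_i(u)=\int_0^1\sqrt{\lambda_i\partial_iA(\Phi(f_i(t)))}\,dt.
\end{equation}

Given $\Phi$, the functions $f_i$ are strictly increasing. So $f(o_i+\lambda_it)=f_i(t)$, for $0<t<1$, defines a schedule. Select the point $o_i+\lambda_iq_i$ for the index $i$ that maximizes $f_i(q_i)$. This index is almost surely unique, because $q$ has a density, and the selection obeys $f$. Since $f_j(q_j)\le u$ is equivalent to $q_j\le\Phi_j(u)$, we get $\varphi_i(t)=\partial_iA(\Phi(f_i(t)))$. With \eqref{eq:change}, this proves the lower bound on $x_*$.

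Conversely, let $\pi$ obey a schedule $f$, and put
\[
F_j(u)=\sup\{t\in[0,1]:f\le u\text{ almost everywhere on }[o_j,o_j+\lambda_jt]\}.
\]
The map $F=(F_1,\ldots,F_r)$ is coordinatewise nondecreasing. Filling the gaps with line segments, we see that its range lies on some admissible path $\Phi$.

By \eqref{eq:endpoint}, apart from finitely many values, a selected point has the form $s=o_i+\lambda_it$ with $t=q_i$. Condition \eqref{eq:obey} gives $q\le F(f(s))$. It also forces $f$ to be increasing near $s$, so $F_i(f(s))=t$. For all but countably many $t$, the path has only one point with $i$-th coordinate $t$, and then $F(f(s))=\Phi(f_i(t))$. Hence $\varphi_i(t)\le\partial_iA(\Phi(f_i(t)))$ for almost every $t$, and \eqref{eq:change} gives the upper bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Math. Stat. Learn.} 2 (2019), 77--101. arXiv:1810.05129.

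\bibitem{AT07} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26 (1997), 1510--1523.

\bibitem{Big76} J.~D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. \emph{Adv. Appl. Probab.} 8 (1976), 446--459.

\bibitem{BK06} E.~Bolthausen and N.~Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16 (2006), 1--14.

\bibitem{BoKu04} A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004), 481--495.

\bibitem{CT25} W.-K. Chen and S.~Tang. On the fitness landscape in the NK model. arXiv:2508.12464, 2025.

\bibitem{FGNRT} U.~Feige, D.~Gamarnik, J.~Neeman, M.~Z. R\'acz and P.~Tetali. Finding cliques using few probes. \emph{Random Structures Algorithms} 56 (2020), 142--153.

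\bibitem{Gale} D.~Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7 (1957), 1073--1082.

\bibitem{Ho23} F.-H. Ho. Sampling from the Gibbs measure of the continuous random energy model and the hardness threshold. arXiv:2308.00857, 2023.

\bibitem{HM22} F.-H. Ho and P.~Maillard. Efficient approximation of branching random walk Gibbs measures. \emph{Electron. J. Probab.} 27 (2022), no.~75.

\bibitem{HS21} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

\bibitem{HS23} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.

\bibitem{KW89} S.~A. Kauffman and E.~D. Weinberger. The NK model of rugged fitness landscapes and its application to maturation of the immune response. \emph{J. Theoret. Biol.} 141 (1989), 211--245.

\bibitem{LM24} A.~Legrand and P.~Maillard. Time-inhomogeneous $N$-particle branching Brownian motion and the continuous random energy model. arXiv:2402.04917, 2024.

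\bibitem{Pem09} R.~Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Ann. Appl. Probab.} 19 (2009), 1273--1291.

\bibitem{Sub21} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74 (2021), 1021--1044.

\end{thebibliography}

\end{document}
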